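# A Short Proof of the Limit Theory for Multinomial Unbalanced Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The TIMO method of Zhu, Zhang, Zhang and Kong (2025) estimates cell-state transitions by semi-relaxed entropic optimal transport between metacells, with both the marginals and the cost estimated from data. Their main theorem gives a root-$N$ bound on the expected error and a Gaussian limit for the estimated plan. We derive both conclusions from one maximum principle, which is proved by adding two inequalities. Applied three times, it solves the linearized problem, bounds the change in the plan, and bounds the linearization error. The theorem then reduces to the variance formula and the central limit theorem for a sample mean. No implicit function theorem, duality theory, strong convexity estimate or tail bound is needed. The proof gives explicit constants, replaces bounded observations by finite second moments, and also yields bootstrap consistency.

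## 1 Introduction

Sequencing destroys a cell, so a developmental experiment records different cells at different times. Optimal transport (OT) is a standard way to link these snapshots (Schiebinger et al., 2019). The TIMO method of Zhu et al. (2025) groups cells into metacells and transports the metacells, relaxing the earlier marginal to allow for growth. Theorem 1 of that paper states that the estimated plan has expected error $O(N^{-1/2})$ and is asymptotically normal. Its Theorem 2 states that the bootstrap is consistent.

Three lines of earlier work bear on such results. The first obtains limit laws by differentiating the solution map. For balanced OT on a finite space with known cost, Klatt et al. (2020) apply the implicit function theorem to the primal-dual optimality system and then use the delta method. Hundrieser et al. (2021) and Arenas-Velilla et al. (2026) prove Hadamard differentiability on larger spaces. The second obtains finite-sample bounds from convexity. For general unbalanced problems with known cost, Andrade et al. (2026) confine the dual potentials to a compact set, prove strong convexity there, control the translation direction separately, and apply concentration inequalities. The third concerns algorithms. Kullback-Leibler (KL) marginal penalties make the Sinkhorn iteration a contraction in the supremum norm of the potentials (Chizat et al., 2018; Séjourné et al., 2019). Pham et al. (2020) bound the potentials in this norm, and Fukunaga and Kasai (2022) study the semi-relaxed iteration.

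We show that the elementary inequality behind the third line of work is enough for the whole statistical theorem. Consider the matrix of log-ratios between two optimal plans. The log-ratios of their marginals are exponential averages of its rows and columns. In the linearized problem these become ordinary averages. Either kind of average lies between the smallest and largest entry, and our key lemma uses nothing else. It therefore controls the nonlinear problem, the linear problem and their difference alike. The inequality belongs to the Sinkhorn literature cited above, and the use of a maximum principle to turn a small residual into a small error is familiar from finite-difference methods. The contribution here is the reduction of the statistical theorem to this one estimate.

Section 2 describes the sampling model and Section 3 the estimator. Section 4 states the results, and Section 5 discusses them. Complete proofs are in Sections S1–S3 of the Supplementary Materials, which follow the discussion.

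## 2 Single-cell developmental data

At each time $t\in\{0,1\}$ we observe $N_t$ pairs $(X_{t,i},S_{t,i})$. Here $X_{t,i}\in\mathbb R^D$ is the feature vector of a cell and $S_{t,i}\in\{1,\ldots,m_t\}$ is its metacell label. All pairs are independent, and those from the same time are identically distributed. As in Zhu et al. (2025), the labels are observed correctly and $m_0,m_1,D$ are fixed.

Write $p_{t,k}=\mathbb P(S_{t,i}=k)$ and $\mu_{t,k}=\mathbb E(X_{t,i}\mid S_{t,i}=k)$. Let $\hat p_{t,k}$ and $\hat\mu_{t,k}$ be the sample proportion and sample centroid of metacell $k$. The population and empirical costs are

$$
C^*_{k\ell}=\|\mu_{0,k}-\mu_{1,\ell}\|_2^2,\qquad \widehat C_{k\ell}=\|\hat\mu_{0,k}-\hat\mu_{1,\ell}\|_2^2 .
$$

Throughout, the norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ of a matrix are entrywise, as are logarithms, exponentials, ratios and the product $\circ$.

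## 3 Method

### 3.1 Optimal transport

Fix $\lambda_0,\lambda_1>0$ and put

$$
\tau=\lambda_1/\lambda_0,\qquad \kappa=1+2\tau .
$$

Let $p\in\mathbb R^{m_0}$ and $q\in\mathbb R^{m_1}$ be strictly positive probability vectors, and let $C$ be a real $m_0\times m_1$ matrix. The semi-relaxed plan $\pi(p,q,C)$ minimizes

$$
\sum_{k,\ell}C_{k\ell}\pi_{k\ell}+\lambda_0\sum_{k,\ell}\pi_{k\ell}(\log\pi_{k\ell}-1)+\lambda_1\sum_k r_k\log\frac{r_k}{p_k},\qquad r_k=\sum_\ell\pi_{k\ell},
\tag{1}
$$

over nonnegative matrices with column sums $q$. The objective is continuous and strictly convex on a compact convex set, so the minimizer exists and is unique. Its growth rates are $g_k=r_k/p_k$.

### 3.2 TIMO

The population plan and the TIMO estimator are

$$
\pi^*=\pi(p_0,p_1,C^*),\qquad \hat\pi=\pi(\hat p_0,\hat p_1,\widehat C).
$$

If a metacell receives no cells, its centroid is undefined. On that event $\hat\pi$ may be any measurably chosen nonnegative matrix of total mass one. Our results hold for every such convention.

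## 4 Theoretical Analysis

We need one assumption.

**(A1)** For all $t$ and $k$, $p_{t,k}>0$, and the law of $X_{t,i}$ given $S_{t,i}=k$ has a finite covariance matrix $\Sigma_{t,k}$.

Zhu et al. (2025) assume in addition that the $\Sigma_{t,k}$ are nonsingular and that the observations are bounded. The following statement therefore contains their Theorem 1. Set

$$
\rho=\max_{k,\ell}\|\mu_{0,k}-\mu_{1,\ell}\|_2,\qquad
K=4\kappa\Big\{1+\frac{4(1+\rho)}{\lambda_0}\Big\},\qquad
s_N^2=\sum_{t=0}^1\sum_{k=1}^{m_t}\frac{1-p_{t,k}+\operatorname{tr}\Sigma_{t,k}}{N_t\,p_{t,k}} .
$$

**Theorem 1.** *Under (A1), for all $N_0,N_1\ge1$,*

$$
\mathbb E\|\hat\pi-\pi^*\|_1\le K s_N .
$$

*If $N=N_0+N_1\to\infty$ and $N_0/N\to\omega\in(0,1)$, then this bound is $O(N^{-1/2})$, and*

$$
\sqrt N\,\{\operatorname{Vec}(\hat\pi)-\operatorname{Vec}(\pi^*)\}\xrightarrow{D}\mathcal N(0,\Sigma)
$$

*for a positive semidefinite matrix $\Sigma$.*

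The proof is in Sections S1 and S2. Section S2 also gives a formula for $\Sigma$ and the asymptotic normality of the estimated growth rates.

Next, let $\tilde\pi$ be the estimator computed after resampling $N_t$ pairs with replacement, independently at each time. The following statement contains Theorem 2 of Zhu et al. (2025).

**Theorem 2.** *Assume (A1), $N\to\infty$ and $N_0/N\to\omega\in(0,1)$. Let $Z\sim\mathcal N(0,\Sigma)$. Then*

$$
\sup_f\Big|\mathbb E\big[f\big(\sqrt N\operatorname{Vec}(\tilde\pi-\hat\pi)\big)\,\big|\,\mathrm{data}\big]-\mathbb Ef(Z)\Big|\to0
$$

*in mean, and hence in probability. The supremum is over all functions, bounded or not, that are $1$-Lipschitz for the Euclidean norm. The same holds when conditioning on the feature vectors alone.*

The proof is in Section S3.

## 5 Discussion

The route of Klatt et al. (2020) can be adapted to (1). One then checks that the Jacobian of the optimality system is nonsingular, invokes the implicit function theorem, and identifies the local solution branch with the minimizer. This gives an expansion on an unspecified neighborhood. Explicit finite-sample bounds call for a separate stability argument, and the strong convexity modulus in Andrade et al. (2026, Theorem 1) is exponentially small in the inverse of the entropic parameter.

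Lemma 1 below replaces both arguments. The resulting expansion, Proposition 1, holds for perturbations of any size, so no preliminary consistency proof or lower bound on the entries of the plan is required. Its constants are polynomials in $\lambda_1/\lambda_0$ and do not depend on the number of metacells. The original proof of Zhu et al. is in a supplement that was not available to us, so this comparison is with the published methods. No result of their paper is used.

The simplification relies on the KL penalty. The constant $\kappa$ diverges in the balanced limit $\lambda_1\to\infty$, and the works above cover regularizers and spaces that we do not. Like the original theorem, ours does not account for errors in the metacell labels.

## Supplementary Materials

### S1 Perturbation of the transport plan

A perturbation is a triple $h=(a,b,c)\in\mathbb R^{m_0}\times\mathbb R^{m_1}\times\mathbb R^{m_0\times m_1}$, with norm

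$$
|h|=\|a\|_\infty+\|b\|_\infty+2\|c\|_\infty .
$$

**Lemma 1 (maximum principle).** *Let $u\in\mathbb R^{m_0}$, $v\in\mathbb R^{m_1}$ and*

$$
x_{k\ell}=v_\ell-\tau u_k-c_{k\ell}.
\tag{2}
$$

*Suppose that each $a_k+u_k$ lies between the smallest and largest entries of row $k$ of $x$, and each $b_\ell$ lies between the smallest and largest entries of column $\ell$. Then $\|u\|_\infty\le|h|$ and $\|x\|_\infty\le\kappa|h|$.*

*Proof.* Add $\tau u_k$ in the condition for row $k$, and subtract $v_\ell$ in the condition for column $\ell$. This gives

$$
\begin{aligned}
(1+\tau)\|u\|_\infty&\le\|a\|_\infty+\|v\|_\infty+\|c\|_\infty,\\
\|v\|_\infty&\le\|b\|_\infty+\tau\|u\|_\infty+\|c\|_\infty .
\end{aligned}
$$

Their sum is $\|u\|_\infty\le|h|$. By (2) and the second inequality, $\|x\|_\infty\le\|b\|_\infty+2\|c\|_\infty+2\tau\|u\|_\infty\le\kappa|h|$. ∎

Now let $\pi=\pi(p,q,C)$. All its entries are positive. Indeed, (1) is a linear function plus positive multiples of $z\log z$ evaluated at the entries and the row sums. The right derivative of $z\log z$ is $-\infty$ at zero and finite elsewhere. If an entry vanished, a small step toward the positive feasible matrix $pq^\top$ would therefore lower (1).

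Mass can thus be moved in either direction between two entries of a column, so the partial derivatives of (1) agree within each column. That is,

$$
\log\pi_{k\ell}+\tau\log g_k+C_{k\ell}/\lambda_0\quad\text{does not depend on }k .
\tag{3}
$$

Define the row and column averages under $\pi$ by

$$
(Rx)_k=\sum_\ell\frac{\pi_{k\ell}}{r_k}x_{k\ell},\qquad (Tx)_\ell=\sum_k\frac{\pi_{k\ell}}{q_\ell}x_{k\ell}.
$$

**Proposition 1.** *For every $h$, the equations*

$$
Rx=a+u,\qquad Tx=b,
\tag{4}
$$

*with $x$ given by (2), have a unique solution $(u,v)$. The resulting linear map $L:h\mapsto x$ satisfies $\|Lh\|_\infty\le\kappa|h|$. If $\pi'=\pi(p',q',C')$ is any other plan and*

$$
h=\big(\log(p'/p),\ \log(q'/q),\ (C'-C)/\lambda_0\big),
$$

*then*

$$
\|\pi'-\pi\|_1\le\kappa|h|,\qquad \|\pi'-\pi-\pi\circ Lh\|_1\le2\kappa^3|h|^2 .
\tag{5}
$$

*Proof.* We apply Lemma 1 three times.

*The linear problem.* Every solution of (4) satisfies the hypotheses of the lemma. For $h=0$ this forces $u=0$ and $x=0$, hence $v=0$. Since (4) has $m_0+m_1$ linear equations and as many unknowns, it is uniquely solvable for every $h$. The lemma also gives the bound on $L$.

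*The nonlinear problem.* Put $x=\log(\pi'/\pi)$ and $u=\log(g'/g)$. Subtracting the two instances of (3) shows that $x$ has the form (2). The row and column sums of $\pi'=\pi\circ e^x$ give

$$
\log Re^x=a+u,\qquad \log Te^x=b .
\tag{6}
$$

These exponential averages also lie between the extreme entries, so the lemma gives $\|x\|_\infty\le\kappa|h|$. The inequality $|e^z-1|\le|z|(e^z+1)/2$, which is $|\tanh(z/2)|\le|z|/2$, yields $\|\pi'-\pi\|_1\le\|x\|_\infty$. This proves the first bound in (5).

*Their difference.* For probability weights $w_i$ and real numbers $y_i$,

$$
0\le\log\sum_iw_ie^{y_i}-\sum_iw_iy_i\le\tfrac12\|y\|_\infty^2 .
\tag{7}
$$

This form of Hoeffding's (1963) lemma is Taylor's formula for $s\mapsto\log\sum_iw_ie^{sy_i}$. Its second derivative is a variance of the $y_i$ and so lies in $[0,\|y\|_\infty^2]$.

By (6) and (7), the same $x$ and $u$ solve the linear equations (4) once $a$ and $b$ are each changed by at most $\|x\|_\infty^2/2$ in supremum norm. The bound on $L$ therefore gives

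$$
\|x-Lh\|_\infty\le\kappa\|x\|_\infty^2 .
$$

Finally, $\pi'-\pi-\pi\circ x=\pi\circ(e^x-1-x)$ has nonnegative entries. Both plans have mass one, so these entries sum to $-\sum\pi_{k\ell}x_{k\ell}$, which is at most $\|x\|_\infty^2/2$ by (7) with weights $\pi$. Hence

$$
\|\pi'-\pi-\pi\circ Lh\|_1\le(\kappa+\tfrac12)\|x\|_\infty^2\le2\kappa^3|h|^2 .\qquad∎
$$

### S2 Proof of Theorem 1

Let $W$ be the vector that stacks all the centered sample means

$$
A_{t,k}=\frac1{N_t}\sum_{i=1}^{N_t}\Big(\frac{I\{S_{t,i}=k\}}{p_{t,k}}-1\Big),\qquad
B_{t,k}=\frac1{N_t}\sum_{i=1}^{N_t}\frac{I\{S_{t,i}=k\}}{p_{t,k}}(X_{t,i}-\mu_{t,k}),
$$

and put $\varepsilon=\|W\|_2$. Summing variances gives $\mathbb E\varepsilon^2=s_N^2$. We claim that, for every data set,

$$
\|\hat\pi-\pi^*\|_1\le K\varepsilon,\qquad \|\operatorname{Vec}(\hat\pi-\pi^*)-JW\|_1\le K'\varepsilon^2,
\tag{8}
$$

where the matrix $J$ and the constant $K'$ depend on neither the data nor the sample sizes.

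Suppose first that $\varepsilon\le1/2$. Then no metacell is empty, and

$$
\hat p_{t,k}/p_{t,k}=1+A_{t,k},\qquad \hat\mu_{t,k}-\mu_{t,k}=B_{t,k}/(1+A_{t,k}).
\tag{9}
$$

Apply Proposition 1 with $\pi=\pi^*$ and $\pi'=\hat\pi$. By (9), each log-proportion and each centroid moves by at most $2\varepsilon$. Each cost thus moves by at most $4\varepsilon(2\rho+4\varepsilon)\le8(1+\rho)\varepsilon$. It follows that $\kappa|h|\le K\varepsilon$, which gives the first bound in (8).

Also by (9), $h$ is a fixed smooth function of $W$ on the open unit ball, and it vanishes at zero. Taylor's formula gives $|h-HW|=O(\varepsilon^2)$ uniformly on $\varepsilon\le1/2$, where $A_t=(A_{t,k})_k$ and

$$
HW=\Big(A_0,\ A_1,\ \big(2\lambda_0^{-1}\langle\mu_{0,k}-\mu_{1,\ell},\,B_{0,k}-B_{1,\ell}\rangle\big)_{k,\ell}\Big).
$$

The second bound in (8) follows from (5), with $JW=\operatorname{Vec}(\pi^*\circ LHW)$.

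If $\varepsilon>1/2$, then $\|\hat\pi-\pi^*\|_1\le2\le K\varepsilon$, and $2+\|JW\|_1$ is at most a constant times $\varepsilon^2$. This proves (8).

Taking expectations in the first bound of (8) gives $\mathbb E\|\hat\pi-\pi^*\|_1\le Ks_N$. If $N_0/N\to\omega\in(0,1)$, then $s_N^2=O(1/N)$. The central limit theorem for the two independent samples gives $\sqrt N\,W\xrightarrow{D}\mathcal N(0,\Gamma)$ for a covariance matrix $\Gamma$. By the second bound of (8),

$$
\mathbb E\big\|\sqrt N\operatorname{Vec}(\hat\pi-\pi^*)-J\sqrt N\,W\big\|_1\le K'\sqrt N\,s_N^2\to0 .
$$

Slutsky's lemma gives the stated limit, with $\Sigma=J\Gamma J^\top$. ∎

**Remark 1 (the covariance).** Put $\omega_0=\omega$ and $\omega_1=1-\omega$. The summands of $B_{t,k}$ have mean zero given the label and vanish unless the label is $k$. Hence $\Gamma$ is block diagonal, with blocks

$$
\omega_t^{-1}\{\operatorname{diag}(1/p_t)-\mathbf 1\mathbf 1^\top\}\ \text{ for }A_t,\qquad (\omega_tp_{t,k})^{-1}\Sigma_{t,k}\ \text{ for }B_{t,k}.
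$$

To write out $L$, regard a vector indexed by $k$ or by $\ell$ as a matrix that is constant in the other index. Eliminating $v$ from (4) gives

$$
Lh=y-\tau(u-Tu),\qquad y=b-c+Tc,\qquad u=\{(1+\tau)I-\tau P\}^{-1}(Ry-a),
$$

where $P_{kj}=\sum_\ell\pi_{k\ell}\pi_{j\ell}/(r_kq_\ell)$ is an $m_0\times m_0$ stochastic matrix, evaluated here at $\pi=\pi^*$.

**Remark 2 (growth rates).** Let $g_k$ be the growth rates of $\pi^*$, and let $\hat g_k=\sum_\ell\hat\pi_{k\ell}/\hat p_{0,k}$. When $\hat p_{0,k}>0$, an event whose probability tends to one,

$$
\hat g_k-g_k=\frac{\sum_\ell(\hat\pi_{k\ell}-\pi^*_{k\ell})-g_kp_{0,k}A_{0,k}}{\hat p_{0,k}} .
$$

By (8) and Slutsky's lemma, the variables $\sqrt N(\hat g_k-g_k)$ are jointly asymptotically normal.

### S3 Proof of Theorem 2

We use two classical facts.

1. For independent, identically distributed vectors with finite covariance $V$, the conditional law of $\sqrt n$ times the difference between the bootstrap mean and the sample mean converges weakly to $\mathcal N(0,V)$, almost surely (Bickel and Freedman, 1981; van der Vaart, 1998, Theorem 23.4).
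2. On Euclidean space, weak convergence with bounded second moments implies convergence in the Wasserstein-1 distance. This distance is the largest difference of expectations over $1$-Lipschitz functions (Villani, 2009, Theorem 6.9 and Remark 6.5).

We may take the two samples to be initial segments of two infinite sequences. Define $\widetilde W$ from the resample by the formulas for $W$, keeping the population values $p_{t,k}$ and $\mu_{t,k}$. Its conditional mean is $W$. Put

$$
V_N=\mathbb E\big(\|\widetilde W-W\|_2^2\mid\mathrm{data}\big).
$$

This is the sum over $t$ of $N_t^{-1}$ times the trace of the empirical covariance of the summands at time $t$. Thus $\mathbb EV_N\le s_N^2$ and $\mathbb E\|\widetilde W\|_2^2\le2s_N^2$. By the strong law of large numbers, the sequence $NV_N$ is almost surely bounded.

Inequality (8) holds for every data set, including the resample. Subtracting its two instances gives

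$$
\sqrt N\,\mathbb E\big\|\operatorname{Vec}(\tilde\pi-\hat\pi)-J(\widetilde W-W)\big\|_2\le3K'\sqrt N\,s_N^2\to0 .
\tag{10}
$$

Let $\delta_N$ be the Wasserstein-1 distance between $\mathcal N(0,\Gamma)$ and the conditional law of $\sqrt N(\widetilde W-W)$. The two resamples are conditionally independent, so the two facts give $\delta_N\to0$ almost surely. Moreover, $\delta_N\le(NV_N)^{1/2}+(\operatorname{tr}\Gamma)^{1/2}$ is bounded in $L^2$, so $\mathbb E\delta_N\to0$.

By (10), the expectation of the supremum in Theorem 2 is at most

$$
\|J\|_{\mathrm{op}}\,\mathbb E\delta_N+3K'\sqrt N\,s_N^2\to0 .
$$

By Jensen's inequality, conditioning on the feature vectors alone cannot increase this expectation. ∎
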